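# Which Stale Reads Can ARock Tolerate? A Dichotomy for Coordinate-Dependent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** ARock finds a fixed point of a nonexpansive operator by updating random coordinates from out-of-date reads. Its convergence theorem assumes that the read is independent of the coordinate being updated. We ask how much of this assumption is needed. We introduce a weaker condition, *balance*, under which ARock converges in its whole original step size range. For delay laws with finite memory that occasionally deliver an up-to-date read, balance is also necessary: if it fails, a single operator makes the iterates grow exponentially, with probability one, for every constant step size.

Constant link delays are harmless exactly when they have the form $d_{ij}=\alpha_i+\beta_j$. Reading one's own coordinate fresh while others are stale can cause divergence, even for Peaceman–Rachford splitting of two subspaces. Some delay laws admit a step size that works for all affine nonexpansive operators, but none that works for all nonlinear ones.

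## 1 Introduction

An asynchronous algorithm saves time by letting its agents compute with old information. How old usually depends on the job at hand: an agent sees nearby data sooner than remote data, and its own data at once. This paper studies which dependencies of this kind are compatible with convergence.

Let $\mathcal H=\mathcal H_1\times\cdots\times\mathcal H_m$, $m\ge2$, be a product of separable real Hilbert spaces. Let $T:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point, and let $S=I-T$. ARock, due to Peng, Xu, Yan, and Yin [1], is the iteration

$$x^{k+1}=x^k+\Delta^k,\qquad \Delta^k=-\frac{\eta}{mp_{i_k}}S_{i_k}\hat x^k,\qquad \hat x^k=x^k-\sum_{s\in J(k)}\Delta^s. \tag{1}$$

Here $S_ix$ keeps only the $i$th coordinate of $Sx$, and $i_k=i$ with probability $p_i>0$. The set $J(k)\subseteq\{k-\tau,\dots,k-1\}$, $\tau\ge1$, lists the updates that the read $\hat x^k$ has missed. The point $x^0$ is deterministic, and $\Delta^s=0$ for $s<0$. Almost sure weak convergence is proved in [1] for

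$$0<\eta<\bar\eta:=\frac{mp_{\min}}{1+2\tau\sqrt{p_{\min}}},$$

provided that $i_k$ is independent both of the past and of the read. We keep the first requirement and ask what can replace the second.

A **schedule** is a random sequence $(i_k,J(k))_{k\in\mathbb Z}$, with natural filtration $(\mathcal F_k)$, in which $i_k$ has law $p$ and is independent of $\mathcal F_{k-1}$. The $k$th read contains the updates in
$$R_k=\{s\in\mathbb Z:s<k\}\setminus J(k).$$
Call $R\subset\mathbb Z$ a **read set** if it is bounded above, contains all sufficiently negative integers, and contains, with any update, all earlier updates to the same coordinate. As in [1, §1.2], coordinates are written atomically, so every $R_k$ is a read set. The integers below $\max R$ that are missing from $R$ are its **holes**. Consistent reads have no holes.

**Definition 1.** For a set $R\subset\mathbb Z$ with maximum $n$, let
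$$q_i(R)=\sum_{k>n}P(i_k=i,\ R_k=R\mid\mathcal F_n)$$
be the expected number of times that $R$ will be used to update coordinate $i$. A schedule is **balanced** if, for every $R$, the ratio $q_i(R)/p_i$ is almost surely the same for all $i$.

**Definition 2.** A schedule is **local** if the conditional law of $k-J(k)$, given $\mathcal F_{k-1}$ and $i_k$, is a fixed function of $(i_{k-\tau},\dots,i_k)$. It is **nondegenerate** if this law always gives positive probability to the empty set.

We say that ARock **converges** if, almost surely, $x^k$ converges weakly to a fixed point. We say that it **diverges** if $\liminf_k k^{-1}\log\|x^k\|>0$ almost surely.

**Theorem 1 (Dichotomy).**

(i) *If the schedule is balanced, then ARock converges for every nonexpansive $T$ with a fixed point, every $x^0$, and every $\eta\in(0,\bar\eta)$.*

(ii) *Suppose that the schedule is local, nondegenerate, and not balanced. For every $\eta>0$, there are a firmly nonexpansive $T$ on a finite-dimensional space, with $T0=0$, and a point $x^0$ from which ARock diverges. In infinite dimension, one such pair $(T,x^0)$ serves for all $\eta>0$.*

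### 1.1 On the assumptions

If $i_k$ is independent of the past and $J(k)$ jointly, then each term of $q_i(R)$ is proportional to $p_i$. Balance asks this only of the sum, so it ignores *when* a read is used.

For a local schedule, balance is a finite system of linear equations in the law of $J(k)$, and the delay-free law satisfies them. Suppose that each read is replaced by an up-to-date one, independently, with a fixed probability in $(0,1)$. The schedule becomes nondegenerate, and its balance or imbalance is unchanged. Hence an arbitrary local schedule is balanced exactly when, after this modification, some constant step size works for all nonexpansive operators with a fixed point.

### 1.2 The special case of affine operators

The **mean delay matrix** of a local schedule is
$$D_{ij}=p_j^{-1}\,\mathbb E\big[\#\{s\in J(0):i_s=j\}\,\big|\,i_0=i\big].$$
It is **additive** if $D_{ij}=\alpha_i+\beta_j$ for some $\alpha,\beta\in\mathbb R^m$.

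We speak of **i.i.d. delays** when $\hat x^k_j=x_j^{k-d^k_j}$, where the pairs $(i_k,d^k)$ are i.i.d. and $d^k\in\{0,\dots,\tau\}^m$. The joint law of $i_k$ and $d^k$ is arbitrary. Such a schedule is local, and $D_{ij}=\mathbb E[d^0_j\mid i_0=i]$.

**Theorem 2 (Affine operators).**

(i) *For i.i.d. delays with additive $D$, there is $\eta_0>0$, depending only on the schedule, such that ARock converges for every affine nonexpansive $T$ with a fixed point, every $x^0$, and every $\eta\in(0,\eta_0)$.*

(ii) *If a local schedule has nonadditive $D$, then for every $\eta>0$ ARock diverges for some linear contraction on $(\mathbb R^2)^m$ and some $x^0$.*

Neither part requires nondegeneracy.

### 1.3 Related work

**General fixed-point problems.** Chazan and Miranker [2] characterized the linear iterations that converge under all admissible schedules. Our question exchanges the roles of operator and schedule. ARock has been extended to unbounded delays by Hannah and Yin [3], and its linear rate has been sharpened by Feyzmahdavian and Johansson [4]. Independence of delays and coordinates is retained in [3], in the delay-agnostic method of [5], and in [6], which leaves dependent delays for future work. Chow, Wu, and Yin [7] treat cyclic updates using diminishing steps or quasi-strong monotonicity. Nguyen-Trung and Tran-Dinh [8] handle stale reads with a different, accelerated iteration.

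**Optimization.** Sun, Hannah, and Yin [9] measured strong dependence between delays and coordinates, and removed the independence assumption for smooth minimization. Cheung, Cole, and Tao [10] allow coordinate-dependent reads in convex minimization. Both arguments use descent of an objective. Theorem 1(ii) shows that convergence under arbitrary dependence does not extend to nonexpansive operators.

**Relabeling.** Mania et al. [11] and Leblond, Pedregosa, and Lacoste-Julien [12] recover independence by renumbering the updates and analyzing a virtual iterate. This requires the reading procedure to ignore the sampled index. Our proof of Theorem 1(i) borrows their virtual iterate. Compensating for delays by a separate time shift for each user is also familiar from congestion control [13]. We know of no earlier necessary and sufficient condition on the delays for (1).

### 1.4 Contributions

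- We extend the convergence theorem of [1] to all balanced schedules, with no loss in the range of constant step sizes.
- We prove a converse: every imbalance of a nondegenerate local schedule is exploited by some firmly nonexpansive operator.
- For i.i.d. delays we find the exact condition for affine operators, and show that it is strictly weaker than balance.

### 1.5 Notation and background

We write $e_j$ for the unit vectors of $\mathbb R^m$, $\mathbf 1$ for their sum, $Q=I-\frac1m\mathbf 1\mathbf 1^\top$, and $h=\eta/m$. Intervals of time consist of integers. The constant $C$ may change from line to line.

The operator $T$ is nonexpansive if and only if $\|Sx-Sy\|^2\le2\langle Sx-Sy,x-y\rangle$. It is firmly nonexpansive if and only if this holds without the factor 2. We use two further standard facts.

**Lemma 1.**

(a) *(Robbins–Siegmund [14].) Let $V_k,v_k,g_k\ge0$ be adapted to $(\mathcal G_k)$, with $\sum g_k<\infty$ a.s. and $\mathbb E[V_{k+1}\mid\mathcal G_k]+v_k\le V_k+g_k$. Then $V_k$ converges and $\sum v_k<\infty$ a.s.*

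(b) *If $Sx^k\to0$ a.s., and $\|x^k-x^*\|$ converges a.s. for each fixed point $x^*$, then ARock converges.*

Part (b) is the closing argument of [1, §3.1], adapted there from [15]. Separability gives one null set for all $x^*$, after which the demiclosedness principle and Opial's lemma apply.

## 2 Applications

### 2.1 Coordinate-dependent latency

**Corollary 1.** *An i.i.d. delay schedule is balanced if the conditional law of $d^k-d^k_1\mathbf 1$, given $i_k=i$, does not depend on $i$.*

*Proof.* For $t\in\mathbb Z^m$ let $R(t)=\{s:s<t_{i_s}\}$, so that $R_k=R(k\mathbf 1-d^k)$. If $\max R=n$, then
$$\frac{q_i(R)}{p_i}=\sum_dP(d^0=d\mid i_0=i)\sum_{k\in\mathbb Z}P\big(R(k\mathbf 1-d)=R\mid\mathcal F_n\big),$$
since the terms with $k\le n$ vanish. The inner sum is unchanged when an integer multiple of $\mathbf 1$ is added to $d$. ∎

In particular, with consistent reads, each coordinate may have its own delay distribution on $\{0,\dots,\tau\}$.

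### 2.2 Networks with constant link delays

Let agent $i$ own $x_i$ and always read $x_j$ with delay $d_{ij}$. Corollary 1 and Theorems 1(i) and 2(ii) give the following.

**Corollary 2.** *Some constant step size works for all nonexpansive operators with a fixed point if and only if $d_{ij}=\alpha_i+\beta_j$. In that case every $\eta\in(0,\bar\eta)$ works.*

Additive delays arise when every message, including an agent's message to itself, passes through one hub.

### 2.3 Reading one's own coordinate fresh

An agent that stores $x_i$ naturally uses its current value, as in [1, §2.3].

**Corollary 3.** *Suppose that, in a local schedule, $J(k)$ never contains an update to coordinate $i_k$ but is nonempty with positive probability. For every $\eta>0$, ARock diverges for some linear contraction and some $x^0$. For every sufficiently small $\eta>0$, it also diverges for the Peaceman–Rachford operator of some pair of subspaces of $\mathbb R^{2m}$ and some $x^0$.*

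*Proof.* We have $D\ge0$ entrywise, $D\ne0$, and $D_{ii}=0$. Additivity would give $D_{ij}+D_{ji}=D_{ii}+D_{jj}=0$, so Theorem 2(ii) applies. The second claim is proved in Section 4.3. ∎

This already happens with $m=2$ and $\tau=1$. If all foreign coordinates are $d$ steps old, Corollary 2 offers a remedy: evaluate $S_i$ using a $d$-step-old copy of one's own coordinate too. Corollary 3 concerns the general framework. It does not assert divergence of the particular decentralized algorithms in [1], whose operators have more structure.

### 2.4 Mixing consistent and inconsistent reads

If the reads for one coordinate never have holes while those for another sometimes do, the schedule is not balanced.

For example, take i.i.d. delays with $m=\tau=2$. Given $i_k=1$, let $d^k$ be uniform on $\{(0,0),(2,2)\}$. Given $i_k=2$, let it be uniform on $\{0,2\}^2$. This schedule is nondegenerate and unbalanced, yet every entry of $D$ equals 1. Thus one step size works for all affine nonexpansive operators with a fixed point, while some nonlinear operator defeats every constant step size.

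## 3 Convergence

Each iterate takes finitely many values, so integrability is automatic.

### 3.1 Almost sure convergence under balance

Fix a balanced schedule, a fixed point $x^*$, and $\eta\in(0,\bar\eta)$. We group the updates by the newest write that they have read.

**Lemma 2.** *For $n\ge0$ and any functions $\psi_1,\dots,\psi_m:\mathcal H\to\mathbb R$,*
$$\mathbb E\Big[\sum_{k:\max R_k=n}\psi_{i_k}(\hat x^k)\,\Big|\,\mathcal F_n\Big]=\mathbb E\Big[\sum_{k:\max R_k=n}\ \sum_ip_i\psi_i(\hat x^k)\,\Big|\,\mathcal F_n\Big].$$

*Proof.* If $\max R=n$, then $x(R)=x^0+\sum_{s\in R}\Delta^s$ is $\mathcal F_n$-measurable. The left side therefore equals $\sum_R\sum_iq_i(R)\psi_i(x(R))$. Substituting $q_i(R)=p_i\sum_jq_j(R)$ gives the right side. ∎

Define
$$\mathcal A_n=\{k\ge0:\max R_k<n\},\qquad y^n=x^0+\sum_{k\in\mathcal A_n}\Delta^k.$$
Then $[0,n]\subseteq\mathcal A_n\subseteq[0,n+\tau]$.

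**Lemma 3.** $\sum_k\mathbb E\|S\hat x^k\|^2<\infty$.

*Proof.* If $k\in\mathcal A_n$, then $\mathcal A_n$ contains every nonnegative element of $R_k$. Adding the increments in increasing order of $k$ gives
$$\|y^n-x^*\|^2=\|x^0-x^*\|^2+\sum_{k\in\mathcal A_n}\Big(2\langle\Delta^k,\hat x^k-x^*\rangle+\|\Delta^k\|^2+2\!\!\sum_{s\in J(k)\cap\mathcal A_n}\!\!\langle\Delta^k,\Delta^s\rangle\Big).$$
Increments of different coordinates are orthogonal, so
$$2\langle\Delta^k,\Delta^s\rangle\le p_{i_k}^{1/2}\|\Delta^k\|^2+1_{\{i_k=i_s\}}\,p_{i_s}^{-1/2}\|\Delta^s\|^2.$$
For each $s\in\mathcal A_n$, enlarge the sum of the last terms to all $k\in[s+1,s+\tau]$. Both $\Delta^s$ and the event $\{s\in\mathcal A_n\}$ are $\mathcal F_s$-measurable, and $P(i_k=i_s\mid\mathcal F_s)=p_{i_s}$. Hence
$$0\le\|x^0-x^*\|^2+\mathbb E\sum_{k\in\mathcal A_n}\psi_{i_k}(\hat x^k),$$
where
$$\psi_i(x)=-\frac{2h}{p_i}\langle S_ix,x-x^*\rangle+\frac{h^2(1+2\tau\sqrt{p_i})}{p_i^2}\|S_ix\|^2.$$
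Since $(1+2\tau\sqrt p)/p$ decreases in $p$, nonexpansiveness gives
$$\sum_ip_i\psi_i(x)\le-h(1-\eta/\bar\eta)\|Sx\|^2.$$
The terms with $k\in\mathcal A_0$ contribute a finite constant. Apply Lemma 2 to the others and let $n\to\infty$. ∎

*Proof of Theorem 1(i).* By Lemma 3, $S\hat x^k\to0$ and $\Delta^k\to0$ a.s., so $Sx^k\to0$ a.s. Put $G_n=\sum_{|s-n|\le\tau+1}\|\Delta^s\|^2$ and $g_n=\mathbb E[G_n\mid\mathcal F_n]$. Then $\sum_n\mathbb Eg_n<\infty$.

If $\max R_k=n$, both $\Delta^k$ and $y^n-\hat x^k$ are signed sums of increments that occur in $G_n$. Therefore
$$\|y^{n+1}-x^*\|^2\le\|y^n-x^*\|^2+2\sum_{k:\max R_k=n}\langle\Delta^k,\hat x^k-x^*\rangle+CG_n.$$
By Lemma 2 and monotonicity of $S$, the sum has nonpositive conditional expectation given $\mathcal F_n$. Thus $V_n=\mathbb E[\|y^n-x^*\|^2\mid\mathcal F_n]$ satisfies $\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n+Cg_n$, and it converges a.s. by Lemma 1(a).

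Since $x^{n+1}$ is $\mathcal F_n$-measurable, the conditional Minkowski inequality gives
$$\big|\sqrt{V_n}-\|x^{n+1}-x^*\|\big|\le C\sqrt{g_n}\to0\quad\text{a.s.}$$
Lemma 1(b) finishes the proof. ∎

### 3.2 Affine operators

*Proof of Theorem 2(i).* Move an arbitrary fixed point to the origin, so that $S$ is linear, with blocks $S_{ij}$. Put $\sigma_k=\langle Sx^k,x^k\rangle$. Since $\|T^*\|=\|T\|\le1$, both $\|Sx^k\|^2$ and $\|S^*x^k\|^2$ are at most $2\sigma_k$. In this proof, $t$ ranges over $[1,\tau]$, and constants depend only on the schedule.

Let $M_t$ have blocks $P(d^0_j\ge t\mid i_0=i)S_{ij}$, and let $\bar M_t=M_t+\dots+M_\tau$. Regarding $\alpha$ and $\beta$ as block-diagonal operators, we have
$$\mathbb E[\Delta^k\mid\mathcal F_{k-1}]=-hSx^k+h\sum_tM_t\Delta^{k-t},\qquad\bar M_1=\alpha S+S\beta.$$
Set $G_k=\sum_t\|\Delta^{k-t}\|^2$ and
$$\Gamma_k=\sum_t\langle x^k,\bar M_t\Delta^{k-t}\rangle-\langle x^k,\alpha Sx^k\rangle.$$
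Expanding $x^{k+1}=x^k+\Delta^k$ gives
$$\Gamma_{k+1}-\Gamma_k\le-\sum_t\langle x^k,M_t\Delta^{k-t}\rangle+\langle\beta S^*x^k-\alpha Sx^k,\Delta^k\rangle+C(\|\Delta^k\|^2+G_k).$$
The middle term is at most $\sigma_k/2+C\|\Delta^k\|^2$. Using the memory term of [1], define
$$V_k=\|x^k\|^2+2h\Gamma_k+\sum_t(\tau+1-t)\|\Delta^{k-t}\|^2.$$
The terms containing $M_t$ cancel in its expected increment. For $h\le1$ we obtain
$$\mathbb E[V_{k+1}\mid\mathcal F_{k-1}]\le V_k-h\sigma_k-(1-Ch)G_k+C\,\mathbb E[\|\Delta^k\|^2\mid\mathcal F_{k-1}].$$
Moreover, $\|\Delta^k\|^2\le Ch^2(\sigma_k+G_k)$ and $|\Gamma_k|\le C(\|x^k\|^2+G_k)$. For small $h$, it follows that $V_k\ge\frac12\|x^k\|^2$ and
$$\mathbb E[V_{k+1}\mid\mathcal F_{k-1}]\le V_k-\tfrac h2\sigma_k-\tfrac12G_k.$$
By Lemma 1(a), almost surely $V_k$ converges, $x^k$ is bounded, and $\sigma_k,G_k\to0$. Hence $Sx^k\to0$, $\Gamma_k\to0$, and $\|x^k\|$ converges. Apply Lemma 1(b). ∎

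## 4 Divergence

Throughout this section the schedule is local. It has the law of a finite-window function of an i.i.d. sequence, so it is stationary and mixing. We discard the null set on which some coordinate occurs only finitely often in the past or in the future.

The construction starts from an operator without zeros, which pushes the iterates along a line at a steady speed. An imbalance lets us deflect this motion sideways. We then bend the line into a large circle, so that the deflection points outward.

### 4.1 A pathwise estimate

Identify $\mathbb C$ with $\mathbb R^2$ and write $\iota=\sqrt{-1}$. Fix $0<\kappa_0\le p_{\min}/(32m\tau)$. A **register** is a variable $z\in\mathbb C^m$, whose $i$th entry belongs to coordinate $i$, together with a **type** $L\in\{Q,I\}$ and a **rate** $\kappa\in(0,\kappa_0]$.

Let $x$ consist of $n$ registers, so that $\mathcal H_i=\mathbb C^n$. Put $\Pi=\bigoplus L$ and $\Lambda=\bigoplus\kappa L$. Let $\underline\kappa$ be the smallest rate, and let $\rho=1-\underline\kappa/(2m)$. For an **input** sequence $(b^k)$, consider the updates

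$$\Delta^k=p_{i_k}^{-1}\,(b^k-\Lambda\hat x^k)_{i_k}, \tag{2}$$

which change only coordinate $i_k$.

The **state** is $\xi^k=(\Pi x^k,\Delta^{k-1},\dots,\Delta^{k-\tau})$. Its norm $N_k=N(\xi^k)$ is the largest of the following numbers:

- $\operatorname{osc}z^k=\max_{i,j}|z_i^k-z_j^k|$, for registers of type $Q$;
- $\|z^k\|_\infty$, for registers of type $I$;
- $8m\tau\|\Delta^{k-t}\|_\infty$, for $1\le t\le\tau$.

Note that $\|\Pi\hat x^k\|_\infty\le2N_k$. The **round** starting at $k_0$ is the shortest interval $[k_0,k_1)$ of length at least $\tau$ in which every coordinate is updated.

**Lemma 4.** *Let $[k_0,k_1)$ be a round, and let $k_0\le k\le k_1$. Suppose that $N_{k_0}\le K$ and that $\|b^s\|_\infty\le\underline\kappa K/(8m)$ for $s\in[k_0,k)$. Then each of these steps changes a register of rate $\kappa$ by at most $2\kappa K/p_{\min}$, and*
$$N_k\le K,\qquad\|x^k-x^{k_0}\|_\infty\le3K.$$
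*If $k=k_1$, then $N_k\le\rho K$.*

*Proof.* The registers evolve separately, and $|w|=\max_{|\zeta|=1}\operatorname{Re}(\zeta w)$. It therefore suffices to treat one real register. Suppose that $N_s\le K$ and $i_s=i$. Step $s$ replaces $z_i$ by $(1-\theta)z_i+\theta t$, where $\theta=\kappa/p_i\in[\kappa,1]$ and
$$t=((I-L)z^s)_i+v,\qquad v=b^s_i/\kappa+(L(z^s-\hat z^s))_i,\qquad|v|\le\frac K{4m}.$$
The step has size at most $2\kappa K/p_{\min}\le K/(16m\tau)$, so it contributes at most $K/2$ to $N$. For type $I$, the new entry has modulus at most $(1-\kappa/2)K$.

For type $Q$, the mean of the entries is at least $\operatorname{osc}z^s/m$ away from both extremes. If $\operatorname{osc}z^s\le K/2$, the same bound therefore holds after the step. Otherwise $t$ lies between the extremes, at distance at least $K/(4m)$ from each. While this second case persists, the interval spanned by the entries does not grow, and every updated entry stays at least $\kappa K/(4m)$ away from both ends of the initial interval. Induction on $s$ proves both bounds on $N_k$.

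If the round has length $\tau$, summing the step sizes bounds the displacement. Otherwise some entry is untouched before the last step. Until then all entries stay within $K$ of that entry (type $Q$) or of zero (type $I$). The last step adds at most $K$, which gives $3K$. ∎

Drive a single register by a two-sided input with $\|b^k\|_\infty\le b$. By Lemma 4, a solution started from the zero state satisfies

$$N_k\le8mb/\kappa,\qquad\|\Delta^k\|_\infty\le16mb/p_{\min}. \tag{3}$$

The difference of two solutions has zero input, so it shrinks by the factor $\rho$ in each round. As the starting time tends to $-\infty$, the states thus converge to the unique bounded two-sided state sequence. This solution is linear in the input and satisfies (3).

We also need feedback. Let $\mathbf e$ equal $\mathbf 1$ on the registers of type $Q$ and zero on the others, and put $c(x)=\mathbf e^\top x\in\mathbb C$. Call $F:\operatorname{ran}\Pi\to\operatorname{ran}\Pi$ **admissible** if

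- its Lipschitz constant is at most $\underline\kappa/(32m^2n)$, and
- $\Phi(a,u)=aF(u/a)$ is Lipschitz in $a\in\mathbb C\setminus\{0\}$, with a constant $C_F$ independent of $u$.

Extend $\Phi$ to $a=0$ by continuity. To **run** an operator $A$ means to perform (1) with $hS=A$. Running
$$\bar Ax=\Lambda x-\mathbf e-F(\Pi x)$$
is (2) with input $b^k=\mathbf e+F(\Pi\hat x^k)$. The inputs at two states $\xi,\xi'$ differ by at most

$$\underline\kappa\,N(\xi-\xi')/(16m). \tag{4}$$

Hence the hypothesis of Lemma 4 holds inductively with $K_0=16m(1+\|F(0)\|)/\underline\kappa$, and differences of solutions again shrink by $\rho$ in each round. There is thus a unique bounded two-sided solution $\bar\xi^k$, with increments $\bar\Delta^k$. It is stationary and ergodic, $\bar\xi^k$ is $\mathcal F_{k-1}$-measurable, and $N(\bar\xi^k)\le K_0$. We call
$$\gamma=\mathbb E\operatorname{Im}c(\bar\Delta^0)$$
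its **deflection**.

### 4.2 From deflection to divergence

For $\varepsilon>0$ and $\mu\ge0$, put $a(x)=-\iota\varepsilon c(x)$ and
$$A^\varepsilon x=\Lambda x+(\mu+\iota\varepsilon)c(x)\mathbf e-\Phi(a(x),\Pi x).$$
Then $A^\varepsilon(\zeta x)=\zeta A^\varepsilon x$ for all $\zeta\in\mathbb C$. In particular, $A^\varepsilon0=0$.

**Proposition 1.** *Let $F$ be admissible, with deflection $\gamma>0$.*

(a) *Fix $C_0$. If $\varepsilon$ is small enough, $0\le\mu\le C_0\varepsilon^2$, and $|\lambda-1|\le\varepsilon$, then running $\lambda A^\varepsilon$ from $x^0=\mathbf e$ gives $\liminf_k k^{-1}\log\|x^k\|\ge\varepsilon\gamma/2$ a.s.*

(b) *Suppose that $\kappa_0\le h/8$. If $\mu=C_0\varepsilon^2$, with $C_0$ large and then $\varepsilon$ small, then $T=I-A^\varepsilon/h$ is firmly nonexpansive. If $n=1$, it is also a contraction.*

*Proof.* (a) Divide time into **stages** of $r$ consecutive rounds. Constants below do not depend on $r$, $\varepsilon$, or the realization. We take $\varepsilon$ small after fixing $r$.

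*Invariance.* We claim that the first time $k_0$ of each stage satisfies $a(x^{k_0})\ne0$ and $N_{k_0}\le2K_0|a(x^{k_0})|$. This holds at time zero, where $N_0=0$. Suppose it holds at $k_0$. By homogeneity we may rescale the trajectory so that $a(x^{k_0})=1$.

As long as Lemma 4 has applied with $K=2K_0$ during the stage, we have $N_k\le2K_0$ and $\|x^k-x^{k_0}\|_\infty\le6rK_0$. Hence $|a(\hat x^k)-1|\le Cr\varepsilon$. The identity
$$\bar Ax-A^\varepsilon x=(a(x)-1-\mu c(x))\mathbf e+\Phi(a(x),\Pi x)-\Phi(1,\Pi x)$$
and the bound $|\mu c(x)|\le C_0\varepsilon|a(x)|$ then give

$$\|\bar A\hat x^k-\lambda A^\varepsilon\hat x^k\|_\infty\le Cr\varepsilon. \tag{5}$$

By (4) and (5), the next input in (2) has norm at most $3\underline\kappa K_0/(16m)+Cr\varepsilon\le\underline\kappa K/(8m)$. So Lemma 4 applies throughout the stage. At its end, $N\le2\rho K_0$ and $|a|\ge1-Cr\varepsilon\ge\rho$. This proves the claim.

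*Growth.* Keep the same normalization. The difference $\xi^k-\bar\xi^k$ starts the stage with norm at most $3K_0$, and its input is bounded by the sum of (4) and (5). In round $l=0,\dots,r-1$, Lemma 4 applies to it with $K=\max\{3K_0\rho^l,Cr\varepsilon\}$. Summing the displacements gives, up to the end of the stage,
$$\Big\|\sum_{s=k_0}^{k-1}(\Delta^s-\bar\Delta^s)\Big\|_\infty\le C(1+r^2\varepsilon).$$
Now $c(x^k)/c(x^{k_0})=1-\iota\varepsilon\,c(x^k-x^{k_0})$, and $\log|1+\zeta|\ge\operatorname{Re}\zeta-|\zeta|^2$ for $|\zeta|\le\frac12$. If $r^2\varepsilon\le1$, then
$$\log\frac{|c(x^k)|}{|c(x^{k_0})|}\ge\varepsilon\sum_{s=k_0}^{k-1}\operatorname{Im}c(\bar\Delta^s)-C_1\varepsilon.$$
This inequality does not depend on the normalization. At most $k/r+1$ stages begin before time $k$. Summing over them and applying the ergodic theorem yields
$$\liminf_k k^{-1}\log|c(x^k)|\ge\varepsilon(\gamma-C_1/r).$$
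Choose $r\ge2C_1/\gamma$.

(b) For two points $x,x'$, put $u=\Pi(x-x')$, $c=c(x-x')$, $w=A^\varepsilon x-A^\varepsilon x'$, and $\sigma=\langle\Lambda u,u\rangle\ge\underline\kappa\|u\|^2$. The difference of the two $\Phi$ terms lies in $\operatorname{ran}\Pi$, which is orthogonal to $\mathbf e$. Its norm is at most $\frac14\underline\kappa\|u\|+C_F\varepsilon|c|$. For $\mu\le\varepsilon$, Young's inequality gives
$$\langle w,x-x'\rangle\ge\tfrac12\sigma+(C_0-C_F^2/\underline\kappa)\varepsilon^2|c|^2,$$
$$\|w\|^2\le4\kappa_0\sigma+(4C_F^2+2\|\mathbf e\|^2)\varepsilon^2|c|^2.$$
For large $C_0$, we get $\|w\|^2\le8\kappa_0\langle w,x-x'\rangle\le h\langle w,x-x'\rangle$, so $T$ is firmly nonexpansive. If $n=1$, the first inequality also makes $A^\varepsilon$ strongly monotone. Then $\|Tx-Tx'\|^2\le\|x-x'\|^2-\langle w,x-x'\rangle/h$ shows that $T$ is a contraction. ∎

### 4.3 Linear counterexamples

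**Lemma 5.** *Take one register of type $Q$ and rate $\kappa$. Let $F(u)=-\iota\kappa Bu$, where $B=QBQ$ is real and $\|B\|\le1/(32m^2)$. Then $F$ is admissible. Its stationary solution, with $u^k=Qz^k$, satisfies*
$$\|\bar\Delta^k\|\le C,\qquad\mathbb E\|u^0\|^2\le C/\kappa,\qquad\gamma=\kappa\sum_{i,j}B_{ij}D_{ij}+O(\kappa^{3/2}),$$
*with constants independent of $\kappa$.*

*Proof.* Admissibility holds because $\Phi(a,u)=F(u)$. The first bound is Lemma 4 with $K_0=16m/\kappa$. Put $M=\kappa(Q+\iota B)$ and write $\bar\Delta^k=\delta^ke_{i_k}$. Then

$$\delta^k=\frac1{p_{i_k}}\Big(1-(Mu^k)_{i_k}+\sum_{s\in J(k)}M_{i_ki_s}\delta^s\Big). \tag{6}$$

Thus $\mathbb E[u^1-u^0\mid\mathcal F_{-1}]=-Mu^0+O(\kappa)$. Since $\langle Mu,u\rangle\ge\kappa\|u\|^2/2$ on $\operatorname{ran}Q$, stationarity gives
$$0\le-\kappa\,\mathbb E\|u^0\|^2+C\kappa\,\mathbb E\|u^0\|+C.$$
This proves the second bound. By (6), $\mathbb E|\delta^s-1/p_{i_s}|\le C\sqrt\kappa$.

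Finally, take expectations in (6). The term containing $u^k$ vanishes, because $i_k$ is independent of $u^k$ and $\mathbf 1^\top M=0$. Hence
$$\mathbb E\delta^0=m+\sum_{i,j}M_{ij}D_{ij}+O(\kappa^{3/2}).$$
The imaginary part is $\gamma$. ∎

*Proof of Theorem 2(ii).* The matrix $D$ is additive exactly when $QDQ=0$. Take $B$ to be a small positive multiple of $QDQ$. Then $\sum B_{ij}D_{ij}>0$, so $\gamma>0$ for small $\kappa=\kappa_0\le h/8$. The operator $A^\varepsilon$ is linear, and Proposition 1 applies. ∎

*End of the proof of Corollary 3.* Take $B=-\theta Q$ with $\theta=1/(32m^2)$, and $\kappa=2h/(1+\theta^2)$. Since $\sum B_{ij}D_{ij}=\frac\theta m\sum D_{ij}>0$, we have $\gamma>0$ for small $\eta$.

For small $\varepsilon$, let $\mu$ be the smaller root of $m(\mu^2+\varepsilon^2)=2h\mu$. Then $0<\mu\le m\varepsilon^2/h$, so Proposition 1(a) gives divergence for
$$T=I-A^\varepsilon/h=\zeta_1Q+\zeta_2(I-Q),\qquad\zeta_1=\frac{\iota\theta-1}{\iota\theta+1},\quad\zeta_2=1-\frac{m(\mu+\iota\varepsilon)}h.$$
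Both $\zeta_1$ and $\zeta_2$ have modulus one. If $\mathcal C$ denotes complex conjugation, then $\mathcal C$ and $T\mathcal C$ are orthogonal involutions of $\mathbb R^{2m}$, that is, reflections across subspaces. So $T=(T\mathcal C)\mathcal C$ is their Peaceman–Rachford operator. ∎

### 4.4 Registers that record the read

An imbalance need not show in the mean delays. We now build countably many real registers that together detect it. Finitely many of them will be kept.

The **value** of a register at a read set $R$ is
$$L\Big(z^t-\sum_{s<t,\ s\notin R}\Delta^s\Big),$$
for any $t>\max R$. Let $\mathcal K=\{\kappa_0,\kappa_0/2,\kappa_0/4,\dots\}$. We define three levels of registers, each following its bounded two-sided solution. Write $Y_l(R)\in\mathbb R^{\mathbb N}$ for the list of values at $R$ of all registers of level at most $l$.

- **Level 0.** For each $\kappa\in\mathcal K$, take a register of type $Q$ and rate $\kappa$ with input $\mathbf 1$. This is Lemma 5 with $B=0$. Denote its value by $u_\kappa(R)$.
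- **Levels $l=1,2$.** For each $\kappa\in\mathcal K$, each $j$, and each test function $f$, take a register of type $I$ and rate $\kappa$ with input $b^k=f(Y_{l-1}(R_k))e_j$.

The test functions are, for each $d$, a countable uniformly dense subset of $C_c^\infty(\mathbb R^d)$, applied to the first $d$ entries.

For read sets $R,R'$, let $\nu_j(R,R')$ be the number of updates to coordinate $j$ in $R'\setminus R$, minus the number in $R\setminus R'$. By the definition of a read set, $R\subseteq R'$ exactly when $\nu(R,R')\ge0$.

**Lemma 6.** *There is a Borel set $\Omega_0$ of realizations, of probability one, on which the following hold for all read sets, with decoding rules that do not depend on the realization.*

(a) *The pair $(Y_0(R),Y_0(R'))$ determines $\nu(R,R')$.*

(b) *For $l=1,2$, the list $Y_l(R)$ determines the set $\{(i_s,Y_{l-1}(R_s)):s\in R\}$.*

*Proof.* Limits in $\kappa$ are taken along $\mathcal K$. We first show that, almost surely,

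$$\kappa u^0_\kappa\to0\qquad\text{and}\qquad\sup_\kappa\|u^0_\kappa\|=\infty. \tag{7}$$

The first statement follows from $\sum_\kappa\kappa^2\,\mathbb E\|u^0_\kappa\|^2<\infty$. For the second, fix $t$ and let $E_k=\{\sup_\kappa\|u_\kappa^k\|\le t\}$. On $E_0\cap E_k$, letting $\kappa\to0$ in (6) gives
$$\Big\|\sum_{s=0}^{k-1}Qe_{i_s}/p_{i_s}\Big\|\le2t.$$
This sum is a random walk with centered, nonzero steps. By the central limit theorem, $P(E_0\cap E_k)\to0$. Mixing gives $P(E_0\cap E_k)\to P(E_0)^2$, so $P(E_0)=0$.

Let $\Omega_0$ be the set where (7) holds. The increments are bounded uniformly in $\kappa$, so on $\Omega_0$ the statements (7) also hold for every $u_\kappa(R)$.

(a) Apply (6) to the finitely many updates on which $R$ and $R'$ differ. This gives
$$u_\kappa(R')-u_\kappa(R)=Q\operatorname{diag}(\nu_j/p_j)\big(\mathbf 1-\kappa u_\kappa(R)\big)+O(\kappa).$$
Suppose that $\nu'$ satisfies the same relation for the same two sequences, and put $v_j=(\nu_j-\nu'_j)/p_j$. Letting $\kappa\to0$ gives $Qv=0$, so $v=t\mathbf 1$ for a scalar $t$. Subtracting the two relations now gives $t\,u_\kappa(R)=O(1)$. By (7), $t=0$.

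(b) By linearity and the definition of a read set, the value of the register indexed by $(\kappa,j,f)$ has $j$th entry
$$\sum_{s\in R,\ i_s=j}w_\kappa(s)\,f(Y_{l-1}(R_s)).$$
Here $w_\kappa(s)$ is the response, just after the last update to $j$ in $R$, to a unit input at time $s$. Applying (3) to inputs of suitable signs gives $\sum_s|w_\kappa(s)|\le8m/\kappa$. For fixed $s$, the weight $w_\kappa(s)$ is a polynomial in $\kappa$ with constant term $1/p_j$.

As $f$ varies, these values determine the finite signed measure on $\mathbb R^{\mathbb N}$ that places the weights $w_\kappa(s)$ at the points $Y_{l-1}(R_s)$. Two indices that give the same point have the same read set, by (a). Since $s-\tau-1\le\max R_s<s$, at most $\tau+1$ indices share a point. The mass of a point therefore tends, as $\kappa\to0$, to $1/p_j$ times the number of its indices. The points with positive limit form the required set for coordinate $j$. ∎

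**Lemma 7.** *If the schedule is nondegenerate and not balanced, then $Y_2(R_0)$ is not independent of $i_0$.*

*Proof.* Let $W=(i_{1-\tau},\dots,i_0)$. A **shape** is a pair $(w,R)$ such that $(-\infty,-\tau]\subset R$, $\max R=0$, and $R$ is a read set when $W=w$. There are finitely many shapes. Define the measures
$$\pi_{w,R}(E)=P(W=w,\ Y_2(R)\in E).$$
By locality, $q_i(R)$ is a function $q_i(W,R)$ of $W$. Stationarity and the $\mathcal F_0$-measurability of $Y_2(R)$ give
$$\begin{aligned}P(i_0=i,\ Y_2(R_0)\in E)&=\sum_{k\ge1}P(i_k=i,\ \max R_k=0,\ Y_2(R_k)\in E)\\&=\sum_{(w,R)}q_i(w,R)\,\pi_{w,R}(E).\end{aligned}$$
It suffices to show that the measures $\pi_{w,R}$ are linearly independent. Independence of $i_0$ and $Y_2(R_0)$ would then force $q_i/p_i=q_j/p_j$, which is balance.

Suppose that a nontrivial linear combination vanishes. Among the shapes with nonzero coefficient, choose $(w,R)$ with the largest number $H$ of holes. By nondegeneracy, the event
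$$\Omega_0\cap\{W=w\}\cap\{J(s)=\emptyset\text{ for }-\tau<s\le0\}$$
has positive probability. The realizations lie in a countable product of finite sets. By Lusin's theorem, the event has a compact subset of positive probability on which $Y_2(R)$ is continuous. Let $E$ be the image of this subset. Then $E$ is compact and $\pi_{w,R}(E)>0$. We reach a contradiction by showing that no other shape with at most $H$ holes charges $E$.

Let $(w',R')$ have at most $H$ holes and satisfy $\pi_{w',R'}(E)>0$. There are then a realization in the event above and a second realization in $\Omega_0$, whose quantities we mark by primes, such that $W'=w'$ and $Y_2'(R')=Y_2(R)$.

In the first realization, $0\in R$ and $R_s=(-\infty,s)$ for $-\tau<s\le0$. Lemma 6(b), used with $l=2$ and then $l=1$, provides $t_0\in R'$ and $t_{1-\tau},\dots,t_{-1}\in R'_{t_0}$ with
$$i'_{t_s}=i_s,\qquad Y_0'(R'_{t_s})=Y_0(R_s)\qquad(-\tau<s\le0).$$
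By Lemma 6(a), the sets $R'_{t_s}$ and $R'$ have the same pairwise count differences $\nu$ as the sets $R_s$ and $R$. Thus
$$R'_{t_{1-\tau}}\subset\dots\subset R'_{t_0},$$
and each inclusion adds one element. In particular, the $t_s$ are distinct.

No update reads itself, so $R'_{t_0}\setminus R'_{t_s}$ contains $t_s,\dots,t_{-1}$. It has $|s|$ elements, so it contains nothing else. It follows that $t_{s-1}\in R'_{t_s}$ for $1-\tau<s\le0$, and hence
$$t_{1-\tau}<\dots<t_0\le0.$$

Put $U=(-\infty,0]\setminus R'_{t_{1-\tau}}$, so that $U\supseteq[t_{1-\tau},0]$. By the count differences, $R'$ consists of $R'_{t_{1-\tau}}$ and exactly $\tau-H$ elements of $U$. It therefore has $|U|-\tau+H$ holes, which forces $|U|\le\tau$. Thus $t_s=s$, $U=(-\tau,0]$, and $w'=w$. Finally, $R'$ and $R$ have the same counts relative to $(-\infty,-\tau]$, so $R'=R$. ∎

### 4.5 Necessity of balance

*Proof of Theorem 1(ii).* Fix $\eta>0$, and take $\kappa_0\le h/8$ in the construction above. Laws on $\mathbb R^{\mathbb N}$ are determined by their finite-dimensional marginals. By Lemma 7, there are coordinates $i,j$ and a smooth, compactly supported real function $g$ of finitely many entries such that
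$$\gamma_0:=\mathbb E[g(Y_2(R_0))\mid i_0=i]-\mathbb E[g(Y_2(R_0))\mid i_0=j]>0.$$
Keep the registers used by $g$ and, recursively, those used by their inputs. This is a finite collection.

*A deflection.* Drive a register of type $Q$ and rate $\kappa'$ by the input $g(Y_2(R_k))(e_i-e_j)$, and denote its increments by $\delta^ke_{i_k}$. They are bounded uniformly in $\kappa'$, by (3). As in Lemma 5, the term containing $Qz^0$ has mean zero, so
$$\mathbb E\delta^0=\gamma_0+\kappa'\,\mathbb E\Big[p_{i_0}^{-1}\sum_{s\in J(0)}Q_{i_0i_s}\delta^s\Big]=\gamma_0+O(\kappa').$$
Fix $\kappa'\le\kappa_0$ with $\mathbb E\delta^0>0$. Add to the collection one last register of type $Q$ and rate $\kappa'$, with input
$$\mathbf 1+\iota\,\theta^3g(Y_2(R_k))(e_i-e_j),\qquad0<\theta<1.$$
The number of registers and their rates are now fixed.

*Admissibility.* Extend $g$ and the test functions in use to smooth, compactly supported functions of complex arguments. Multiply the registers of level 1 by $\theta$ and those of level 2 by $\theta^2$, and express all inputs in the new variables. Together the inputs take the form $\mathbf e+F(\Pi\hat x^k)$, where $F$ has values in $\operatorname{ran}\Pi$.

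Each component of $F$ carries a higher power of $\theta$ than any register that it reads. So $F$ has Lipschitz constant $O(\theta)$. For a smooth, compactly supported $f$, the derivative of $a\mapsto af(u/a)$ is bounded by $\sup_v(|f(v)|+\|v\|\,\|Df(v)\|)$. Hence $F$ is admissible for small $\theta$.

By uniqueness, the rescaled registers form the stationary solution of $\bar A$. All but the last are real, so $\gamma=\theta^3\mathbb E\delta^0>0$. Proposition 1 now gives the finite-dimensional operator.

*One operator for all step sizes.* By Proposition 1(a), the operator built for $\eta$ causes divergence for all step sizes in an open interval around $\eta$. Countably many such intervals cover $(0,\infty)$. Take the Hilbert direct sum of the corresponding operators, with coordinate $i$ collecting their $i$th coordinates. Each summand fixes zero, so the sum is well defined, is firmly nonexpansive, and fixes zero.

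By homogeneity, we may scale the starting points to be square-summable. The summands evolve separately, and for each step size at least one of them diverges. ∎

## 5 Conclusion

For nondegenerate local schedules, the independence assumption of ARock can be weakened exactly to balance. With balance, the original step size range remains valid. Without it, one operator defeats every constant step size. For constant link delays the criterion is $d_{ij}=\alpha_i+\beta_j$, which fails when agents use fresh values of their own coordinates and stale values of others.

These are worst-case statements, and the growth rates constructed here may be very small. We have not determined whether nondegeneracy can be removed from Theorem 1(ii) in general. We also leave open the converse for delays with their own memory, and the case in which unequal computing times make the sequence $(i_k)$ itself dependent.
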